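\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\newtheorem{interpretation}[thm]{Interpretation}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Kronecker Powers of Skewed Cubic Lattices Reach the Per-Dimension Limits in Gaussian Wiretap Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skewing an orthogonal lattice is known to lower its theta series. We prove that every skewing of the cubic lattice, when iterated, yields the largest possible improvement per dimension. Let $S$ be any upper triangular matrix with unit diagonal and a non-integer entry. For the lattices generated by the Kronecker powers of $S$, the logarithm of the theta series, the receiver's equivocation and the mod-lattice leakage, each divided by the dimension, converge at every noise level to the least values possible at unit volume. The normalized second moment converges to $1/(2\pi e)$. Combined with fixed cyclotomic lattices, Gaussian shaping and an outer code of vanishing redundancy, these lattices achieve the secrecy capacity of the Gaussian wiretap channel, with secrecy measured in total variation.
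\end{abstract}

\section{Introduction}

Alice sends a vector $\mathbf{x}$ to Bob, and Eve listens through a noisier channel. They receive
$$
\mathbf{y}_b=\mathbf{x}+\mathbf{n}_b,\qquad \mathbf{y}_e=\mathbf{x}+\mathbf{n}_e,
$$
where the noises are white and Gaussian with variances $\sigma_b^2<\sigma_e^2$. In lattice coset coding \cite{OSB}, a message is a coset of a lattice $\Lambda_e$ in a denser lattice $\Lambda_b$. At a given volume, one asks three things of a lattice:
\begin{itemize}
\item[i)] Weak noise should leave Bob little uncertainty about the lattice point.
\item[ii)] Strong noise, reduced modulo the lattice, should look uniform to Eve.
\item[iii)] The lattice should have a simple description.
\end{itemize}

Orthogonal lattices meet the third requirement. Karrila and Hollanti \cite{KH} compared them with their \emph{skewings}, obtained by filling in entries above the diagonal of the generator matrix. They proved that skewing strictly decreases
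$$\psi_\Lambda(x)=\sum_{\lambda\in\Lambda}e^{-x\|\lambda\|^2}$$
for every $x>0$, and so improves the standard bounds for both Bob and Eve. Agrell and Allen \cite{AA} proved a similar statement for quantization. These results do not say how far skewing can lead.

The ultimate limits are known from random ensembles \cite{Pol,ZF,LLBS}. Polar lattices reach them for Bob and Eve with component codes designed for the noise level \cite{LYLW,LYL}. Triangular Toeplitz generators were proposed in \cite{SSF}, where their good performance is shown by simulation.

We show that, per dimension, neither randomness nor design is needed. Let $S$ be any upper triangular matrix with unit diagonal and a non-integer entry, and let $\Lambda_m$ be the lattice generated by $S^{\otimes m}$, of dimension $n_m$. We prove the following.
\begin{itemize}
\item[i)] For every $x>0$, $n_m^{-1}\log\psi_{\Lambda_m}(x)\to\max\{0,\frac12\log(\pi/x)\}$. No lattices of unit volume have a smaller limit.
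\item[ii)] Bob's equivocation is $o(n_m)$ when $\sigma^2\le 1/(2\pi e)$, and the leakage modulo $\Lambda_m$ is $o(n_m)$ when $\sigma^2\ge 1/(2\pi e)$. The normalized second moment tends to $1/(2\pi e)$. All three constants are optimal.
\item[iii)] For varying $2\times2$ factors with off-diagonal entries $\alpha_i\in[-\frac12,\frac12]$, the conclusions i) and ii) hold if and only if $\sum\alpha_i^2=\infty$.
\item[iv)] Tensoring $\Lambda_m$ with a fixed pair of cyclotomic lattices gives coset codes with rates arbitrarily close to the secrecy capacity. With Gaussian shaping and an outer code of vanishing redundancy, their block error probability and total variation leakage tend to zero.
\end{itemize}

The limits in i)--iii) are per dimension. The lattice $\Lambda_m$ contains a unit vector, so its own block error probability does not vanish. This is why iv) needs an outer code, which we choose at random. We give neither a rate of convergence nor an efficient decoder.

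The closest precedents concern codes. Kronecker powers of every admissible binary kernel polarize \cite{Ari,KSU}, and Reed--Muller codes have vanishing bit error probability below capacity \cite{RP}. Abbe, Sandon, Shashkov and Viazovska \cite{ASSV} reproved the latter by using the polynomial Freiman--Ruzsa theorem to bound the entropy gained in one recursive step. We borrow that idea. Their next step uses the affine symmetry of Reed--Muller codes, which our lattices lack. Instead, we use the subgroup given by the theorem to compare one lattice at two noise levels, and we locate the threshold by stretching the noise along a subspace.

\section{Preliminaries}

This section defines the two functions that we study and collects their basic properties. Logarithms are natural, and $\preceq$ is the positive semidefinite order. We write $H$, $h$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information and relative entropy. Lattices are generated by the columns of their generator matrices, and $\Lambda\otimes K$ is generated by the Kronecker product of the generators. A lattice of lower rank is regarded as a full-rank lattice in its span.

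\begin{definition}
A \emph{skewing} of $\Z^d$ is a lattice other than $\Z^d$ that is generated by an upper triangular matrix with unit diagonal. It has volume one, and the unit cube is a fundamental domain for it.
\end{definition}

\begin{definition}
Let $\Lambda\subset\R^n$ be a full-rank lattice and $A$ a positive definite matrix. Let $X$ be a centered Gaussian vector with covariance $A^{-1}$ (\emph{precision} $A$), and let $\bar X=X\bmod\Lambda$. Put
$$
\Psi_\Lambda(A)=\log\sum_{\lambda\in\Lambda}e^{-\lambda^TA\lambda/2},\qquad
\cH_\Lambda(A)=H(X\mid\bar X)=h(X)-h(\bar X).
$$
The letter $F$ stands for either $\Psi$ or $\cH$, with the following conventions.
\begin{itemize}
\item For $F=\Psi$, $\kappa=2\pi$, and $C_\Lambda(A)$ is the covariance of the discrete Gaussian on $\Lambda$ with weights $e^{-\lambda^TA\lambda/2}$.
\item For $F=\cH$, $\kappa=2\pi e$, and $C_\Lambda(A)=\E\cov(X\mid\bar X)$.
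\end{itemize}
In both cases,
$$
J_\Lambda(A)=A-AC_\Lambda(A)A,\qquad F^*_\Lambda(A)=F_\Lambda(A)+\log\vol(\Lambda)+\tfrac12\log\det(A/\kappa).
$$
A scalar argument $a$ means $aI$, and $M_\Lambda(a)=aC_\Lambda(a)$. Note that $F_\Lambda(A)=F_{A^{1/2}\Lambda}(1)$.
\end{definition}

\begin{interpretation}
We have $\Psi_\Lambda(2x)=\log\psi_\Lambda(x)$. By the Poisson formula, $e^{\Psi^*}$ is a Gaussian sum over the dual lattice $\Lambda^\star$, and $e^{\Psi^*}-1$ is the flatness factor of \cite{LLBS}. The bound on Eve's correct decision probability used in \cite{OSB,KH} reads
\begin{equation}\label{ecdp}
P_{c,e}\le|\Lambda_b/\Lambda_e|^{-1}\exp\Psi^*_{\Lambda_e}(\sigma_e^{-2}).
\end{equation}
The number $\cH_\Lambda(\sigma^{-2})$ is Bob's equivocation about a point of the infinite lattice in noise of variance $\sigma^2$. The number $\cH^*_\Lambda(\sigma^{-2})$ is the relative entropy of $\bar X$ from the uniform distribution. It equals the capacity of the mod-$\Lambda$ channel \cite{FTC,LLB}, and we call it the \emph{leakage modulo} $\Lambda$. In both cases,
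\begin{equation}\label{pos}
F\ge0\quad\text{and}\quad F^*\ge0 .
\end{equation}
\end{interpretation}

We rely on two theorems from the literature. For the first, let
$$
f_{\Lambda,A}(u)=e^{-\Psi_\Lambda(A)}\sum_{\lambda\in\Lambda}e^{-(\lambda+u)^TA(\lambda+u)/2}.
$$

\begin{thm}[Gaussian inequalities]\label{gauss}
For $f=f_{\Lambda,A}$ and all $u,v\in\R^n$:
\begin{itemize}
\item[i)] $f(u)\le1$;
\item[ii)] $f(u+v)f(u-v)\ge f(u)^2f(v)^2$;
\item[iii)] $f_{\Lambda',A'}(u)\le f_{\Lambda,A}(u)$ whenever $\Lambda'\subset\Lambda$ and $A\preceq A'$.
\end{itemize}
\end{thm}

Part i) is the translation lemma of \cite{KH}. Parts ii) and iii) are due to Regev and Stephens-Davidowitz \cite{RS}.

For random variables $B,Z$ in a finite abelian group, the Ruzsa distance is $d[B;Z]=H(B-Z)-\frac12H(B)-\frac12H(Z)$, computed with independent copies. It is symmetric and satisfies the triangle inequality. Let $U_\Gamma$ denote a uniform element of a subgroup $\Gamma$, independent of everything else.

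\begin{thm}[Polynomial Freiman--Ruzsa theorem {\cite[Thm.~1.3]{GGMT}}]\label{pfr}
For each prime $\ell$ there is a constant $c_\ell$ with the following property. For all $n$ and all $\F_\ell^n$-valued random variables $B,Z$, some subgroup $\Gamma$ satisfies $d[Z;U_\Gamma]\le c_\ell\, d[B;Z]$.
\end{thm}

\begin{lemma}\label{basic}
For both choices of $F$ the following hold.
\begin{itemize}
\item[a)] The gradient of $F_\Lambda$ at $A$ is $-\frac12C_\Lambda(A)$, and $0\preceq C_\Lambda(A)\preceq A^{-1}$.
\item[b)] If $A\preceq A'$, then $C_\Lambda(A')\preceq C_\Lambda(A)$ and $J_\Lambda(A)\preceq J_\Lambda(A')$.
\item[c)] If $\Lambda'\subset\Lambda$ has finite index, then $0\le F_\Lambda-F_{\Lambda'}\le\log|\Lambda/\Lambda'|$ and $C_{\Lambda'}\preceq C_\Lambda$.
\item[d)] Let $W$ be a subspace spanned by lattice vectors. Let $\Lambda'=\Lambda\cap W$, and let $\Lambda''$ be the projection of $\Lambda$ onto $W^\perp$. Then $F_{\Lambda'}(a)\le F_\Lambda(a)\le F_{\Lambda'}(a)+F_{\Lambda''}(a)$.
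\item[e)] $F_\Z(a)\to0$ as $a\to\infty$, and $F^*_\Z(a)\to0$ as $a\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F=\Psi$. Differentiation gives the gradient and the identity $J=-\nabla^2f(0)$. Hence Theorem \ref{gauss} i) and iii) give a), the claim on $J$ in b), and the claim on $C$ in c). By the Poisson formula, the characteristic function of the discrete Gaussian $Y$ is
\begin{equation}\label{char}
\E\cos\langle u,Y\rangle=f_{2\pi\Lambda^\star,A^{-1}}(u).
\end{equation}
Its Hessian at $0$ is $-C$, so iii) gives the rest of b). The inequalities for $F$ in c) and d) follow by summing i) over the cosets of $\Lambda'$, as in \cite{KH}. Part e) follows from the primal and dual series.

Let $F=\cH$. The score of $\bar X$ is $-A\,\E[X\mid\bar X]$, so $J$ is its Fisher information matrix. De Bruijn's identity $dh(\bar X)=\frac12\tr(J\,d(A^{-1}))$ gives the gradient in a), and the law of total covariance gives the bounds. Adding independent noise decreases $J$. Observing $(A'-A)^{1/2}X$ in standard Gaussian noise makes $X$ Gaussian with precision $A'$ and known mean. A known mean does not affect $C$, and an extra observation can only decrease it. This proves b).

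Part c) holds because $X\bmod\Lambda'$ refines $\bar X$ by at most $|\Lambda/\Lambda'|$ alternatives. For d), write $X=(X',X'')\in W\oplus W^\perp$. Given $X''$, knowing $\bar X$ is the same as knowing $X'\bmod\Lambda'$. Thus $\cH_\Lambda(a)=\cH_{\Lambda'}(a)+H(X''\mid\bar X)$, and $\bar X$ determines $X''\bmod\Lambda''$. Finally, the entropy of the integer nearest to $X$ tends to $0$ as $a\to\infty$, and the density of $\bar X$ tends uniformly to $1$ as $a\to0$. This gives e).
\end{proof}

By a) and b), $F$ is nonincreasing and convex along every positive semidefinite direction, and $0\preceq M\preceq I$. Also by a),
\begin{equation}\label{lip}
e^{-t}A\preceq A'\preceq e^{t}A\quad\Longrightarrow\quad|F_\Lambda(A)-F_\Lambda(A')|\le nt/2 .
\end{equation}
We measure how far $M$ is from a projection by $s(M)=\tr(M-M^2)$. Since $s(M)-s(M')=\tr\big((M-M')(I-M-M')\big)$,
\begin{equation}\label{soft}
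0\preceq M'\preceq M\preceq I\quad\Longrightarrow\quad|s(M)-s(M')|\le\tr(M-M').
\end{equation}

\section{Skewing two copies of a lattice}

The three lemmas of this section hold for every full-rank $\Lambda\subset\R^n$ and both choices of $F$, with constants that do not depend on $n$. The first says that $M$ must change with the noise level unless it is close to a projection.

\begin{lemma}\label{scales}
Let $q\ge2$ be an integer, $a>0$, and $\Delta=\tr\big(M_\Lambda(a)-M_\Lambda(qa)\big)$. Then $\Delta\ge0$ and
$$s(M_\Lambda(qa))\le3\sqrt{qn\Delta}.$$
\end{lemma}

\begin{proof}
Let $F=\cH$, and rescale so that $qa=1$. We use a Hermite expansion of the score, as in Brown's proof of the central limit theorem \cite{Bro}. Let $X$ be standard Gaussian, $R=\E[X\mid\bar X]$, and $J=I-M(1)$. Then $\E RR^T=\E RX^T=J$. So the Hermite component of $R$ of degree one is $JX$, with covariance $J^2$, and the components of higher degree have total covariance $J-J^2$.

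Let $X'$ be $X$ plus independent Gaussian noise of variance $q-1$. Then $\E[X'\mid\bar X']=q\,\E[X\mid\bar X']=q\,\E[R\mid\bar X']$. Conditioning on $X'$ multiplies the covariance of the component of degree $k$ by $q^{-k}$. Hence
$$
I-M(1/q)=q\cov\E[R\mid\bar X']\preceq q\cov\E[R\mid X']\preceq J^2+q^{-1}(J-J^2).
$$
Thus $\Delta\ge\frac12s(M(1))$. This suffices, because $\Delta\le n$.

Now let $F=\Psi$, and rescale so that $a=1$. Give $\Lambda\oplus\Lambda$ the precision $bI\oplus b'I$. Apply Lemma \ref{basic} c) to the sublattice $\{(\lambda,\lambda'):\lambda-\lambda'\in k\Lambda\}$, compare the covariances of $b\lambda+b'\lambda'$, and let $k\to\infty$. This gives
$$(b+b')M(b+b')\preceq bM(b)+b'M(b').$$
Write $M=M(1)$ and $M_2=M(2)$. It follows that $M_2\preceq M$ and $qM(q)\preceq2M_2+(q-2)M$. Therefore
\begin{equation}\label{dyadic}
M(q)\preceq M,\qquad \tr(M-M_2)\le q\Delta/2 .
\end{equation}

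Let $\varphi=e^{-V}$ be the function \eqref{char} with $A=I$. Letting $v\to0$ in Theorem \ref{gauss} ii) gives $\nabla^2V(u)\preceq\nabla^2V(0)=M$. Taylor's formula and $V\ge0$ then give
$$
0\le V\big(u-M^{-1}\nabla V(u)\big)\le V(u)-\tfrac12\nabla V(u)^TM^{-1}\nabla V(u),\qquad V(u)\le\tfrac12u^TMu .
$$
So $\nabla V^TM^{-1}\nabla V\le u^TMu$. Average this over the probability density on $\R^n$ proportional to $e^{-\|u\|^2/2}\varphi(u)$. Modulo $2\pi\Lambda^\star$ this density is proportional to $\varphi^2$, so by Parseval's identity $\nabla V\nabla V^T$ has mean $C(2)=M_2/2$. Integrating the cosine series of $\varphi$ term by term shows that $uu^T$ has mean $I-M_2/2$. Hence
$$\tr(M^{-1}M_2)\le\tr\big(M(2I-M_2)\big).$$
For $0<t\le1$ we have $1/t\ge3-3t+t^2$ and $3-3t+t^2\le3$. So the left side is at least $\tr(3M-3M^2+M^3)-3\tr(M-M_2)$. The right side is at most $\tr(2M-M^2)+\tr(M-M_2)$. With \eqref{dyadic}, we get $\tr\big(M(I-M)^2\big)\le2q\Delta$. The Cauchy--Schwarz inequality gives $s(M)\le\sqrt{2qn\Delta}$, and \eqref{soft} gives $s(M(q))\le\sqrt{2qn\Delta}+\Delta\le3\sqrt{qn\Delta}$.
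\end{proof}

\begin{definition}
For $\alpha\in\R$, let
$$Q_\alpha=\begin{pmatrix}1&\alpha\\0&1\end{pmatrix},\qquad
\Lambda^\alpha=Q_\alpha\Z^2\otimes\Lambda=\{(\lambda+\alpha\lambda',\lambda'):\lambda,\lambda'\in\Lambda\}.$$
At a fixed precision $a$, the \emph{skewing gain} is $G_\Lambda(\alpha)=2F_\Lambda(a)-F_{\Lambda^\alpha}(a)$.
\end{definition}

The gain is even in $\alpha$, has period one, and is nonnegative by Lemma \ref{basic} d). If $Y$ is the discrete Gaussian on $\Lambda$ of precision $a$, summing over $\lambda$ first gives
\begin{equation}\label{gainpsi}
G_\Lambda(\alpha)=-\log\E f_{\Lambda,a}(\alpha Y)\qquad(F=\Psi).
\end{equation}
If $X,Y$ are independent continuous Gaussians of precision $a$ and $W=X+\alpha Y\bmod\Lambda$, undoing the shear gives
\begin{equation}\label{gainh}
G_\Lambda(\alpha)=h(W\mid\bar Y)-h(\bar X)=I(Y;W\mid\bar Y)\qquad(F=\cH).
\end{equation}

\begin{lemma}\label{dilate}
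Let $G=G_\Lambda(\alpha)$. For every integer $k\ge1$ and every real $\beta$,
$$G_\Lambda(k\alpha+\beta)\le5k^2G+3k\sqrt{nG}+n|\beta|.$$
\end{lemma}

\begin{proof}
Rescale so that $a=1$. We have $\Lambda^{k\alpha+\beta}=(Q_\beta\otimes I)\Lambda^{k\alpha}$, and the eigenvalues of $Q_\beta^TQ_\beta$ lie in $[e^{-|\beta|},e^{|\beta|}]$. By \eqref{lip} we may assume $\beta=0$.

Let $F=\Psi$ and $V=-\log f_{\Lambda,1}$. By Theorem \ref{gauss} ii), the second differences of $k\mapsto V(ku)$ are at most $2V(u)$. So $V(ku)\le k^2V(u)$, and Jensen's inequality in \eqref{gainpsi} gives $G_\Lambda(k\alpha)\le k^2G$.

Let $F=\cH$. Let $\mu_z$ be the law of $\bar X+z$ on the torus $\R^n/\Lambda$, and let $\delta(z)$ be the quadratic Wasserstein distance from $\mu_0$ to $\mu_z$. Translation invariance and the triangle inequality give $\delta(kz)\le k\delta(z)$. In the notation of \eqref{gainh}, let $Y'$ be a conditionally independent copy of $Y$ given $(W,\bar Y)$. Then
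$$I(Y;Y'\mid\bar Y)\le G,\qquad I(Y';W\mid Y)\le I(Y';W,Y\mid\bar Y)=G .$$
If $\nu$ is the law of $W$ given $(Y,Y')$, the second inequality says that $\E D(\nu\|\mu_{\alpha Y})\le G$. By symmetry, $\E D(\nu\|\mu_{\alpha Y'})\le G$ too.

Talagrand's inequality \cite{Tal} bounds the squared Wasserstein distance to a standard Gaussian by twice the relative entropy. It passes to $\mu_z$, since densities can be lifted to $\R^n$ and the quotient map is $1$-Lipschitz. The triangle inequality through $\nu$ now gives
\begin{equation}\label{wass}
\E\,\delta\big(\alpha(Y-Y')\big)^2\le8G .
\end{equation}
The density $\varrho$ of $\mu_0$ satisfies $-\nabla^2\log\varrho=I-\cov(X\mid\bar X)\preceq I$, and its Fisher information is at most $n$. Taylor's formula along an optimal coupling, as in \cite{PW}, yields
\begin{equation}\label{cross}
-\E\log\varrho(\bar X+z)\le h(\bar X)+\sqrt n\,\delta(z)+\delta(z)^2/2 .
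\end{equation}
Let $\tilde X$ be a fresh standard Gaussian and $\tilde W=\tilde X+k\alpha Y\bmod\Lambda$. By data processing and Gibbs' inequality,
$$
h(\tilde W\mid\bar Y)\le I(Y;Y'\mid\bar Y)+h(\tilde W\mid Y')\le G-\E\log\varrho\big(\tilde X+k\alpha(Y-Y')\big).
$$
With \eqref{wass} and \eqref{cross}, this gives $G_\Lambda(k\alpha)\le G+k\sqrt{8nG}+4k^2G$.
\end{proof}

The last lemma turns a small gain at $\alpha=1/\ell$ into two lattices that enclose $\Lambda$ and are multiples of one another.

\begin{lemma}\label{sandwich}
For every prime $\ell$ and $\varepsilon>0$ there is $\gamma=\gamma(\ell,\varepsilon)>0$ with the following property. If $G_\Lambda(1/\ell)\le\gamma n$ at precision $a$, then there are lattices $\Lambda_-\subset\Lambda\subset\Lambda_+$ with $\Lambda_-=\ell\Lambda_+$ and
$$
F_{\Lambda_-}(a)\ge F_\Lambda(a)-\varepsilon n,\qquad
F_{\Lambda_+}(a)-\log|\Lambda_+/\Lambda|\ge F_\Lambda(a)-\varepsilon n .
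$$
\end{lemma}

\begin{proof}
Write $G=G_\Lambda(1/\ell)$ and omit the argument $a$. Let $B$ be a random element of $\ell^{-1}\Lambda/\Lambda\cong\F_\ell^n$ with side information $\omega$, both specified below. Take $k$ independent copies of $(B,\omega)$. Let $B_k$ be the sum of the $B$'s and $\omega_k$ the list of the $\omega$'s.

Fix an integer $t\ge1$. The entropies $H(B_k\mid\omega_k)$ are nondecreasing and at most $n\log\ell$. So some power of two $k<2^t$ has
$$H(B_{2k}\mid\omega_{2k})-H(B_k\mid\omega_k)\le(n\log\ell)/t .$$
The left side is the mean of $d[(B_k|\omega_k);-(B_k|\omega_k')]$ over independent values $\omega_k,\omega_k'$. As in \cite[Cor.~5.5]{ASSV}, fix $\omega_k'$ so that $Z=-(B_k|\omega_k')$ satisfies $\E\,d[(B_k|\omega_k);Z]\le(n\log\ell)/t$. Apply Theorem \ref{pfr} at a value of $\omega_k$ where this distance is at most its mean. The triangle inequality then gives a subgroup $\Gamma$ with
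$$\E\,d[(B_k|\omega_k);U_\Gamma]\le\eta n/2,\qquad \eta=2(1+c_\ell)(\log\ell)/t .$$
This mean distance is the average of the two nonnegative differences below, so
\begin{align}
H(B_k\bmod\Gamma\mid\omega_k)=H(B_k+U_\Gamma\mid\omega_k)-\log|\Gamma|&\le\eta n,\label{inside}\\
H(B_k+U_\Gamma\mid\omega_k)-H(B_k\mid\omega_k)&\le\eta n.\label{fills}
\end{align}
In particular $H(B\bmod\Gamma\mid\omega)\le\eta n$. Define $\Lambda_+$ by $\Lambda_+/\Lambda=\Gamma$, and put $\Lambda_-=\ell\Lambda_+\subset\Lambda$.

Let $F=\cH$. Write $Y=y+\lambda$ with $y$ in a fixed fundamental domain and $\lambda\in\Lambda$. Take $\omega=\bar Y$ and $B=\lambda/\ell\bmod\Lambda$, so that $G=I(B;\bar X+B\mid\omega)$. The pair $(\omega,B\bmod\Gamma)$ is equivalent to $Y\bmod\Lambda_-$. Hence $\cH_\Lambda-\cH_{\Lambda_-}=H(B\bmod\Gamma\mid\omega)\le\eta n$. Next,
$$
\cH_\Lambda-\cH_{\Lambda_+}+\log|\Gamma|=h(\bar X+U_\Gamma)-h(\bar X)\le h(\bar X+B_k+U_\Gamma\mid\omega_k)-h(\bar X).
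$$
Add the summands to $\bar X$ one at a time. By data processing, each copy of $B$ raises the conditional entropy by at most $G$. Then $U_\Gamma$ raises it by at most $I(U_\Gamma;B_k+U_\Gamma\mid\omega_k)$, which is the left side of \eqref{fills}. The total is at most $kG+\eta n$.

Let $F=\Psi$, $f=f_{\Lambda,a}$ and $V=-\log f$. Let $\rho$ be the law of $Y/\ell\bmod\Lambda$, where $Y$ is the discrete Gaussian. Take $\omega$ trivial, and give $B$ the law $\nu=e^G\rho f$, a probability distribution by \eqref{gainpsi}. Then
$$D(\nu\|\rho)+\E V(B)=G,$$
and both terms are nonnegative. Theorem \ref{gauss} gives $V(u+v)\le2V(u)+2V(v)$, so $\E V(B_k)\le k^2G$. By Theorem \ref{gauss} i) for $\Lambda_-$ and $\Lambda_+$, no coset of $\Gamma$ has larger $\rho$-mass or larger $f$-mass than $\Gamma$ itself. Therefore
$$
\Psi_\Lambda-\Psi_{\Lambda_-}=-\log\rho(\Gamma)\le-\E\log\rho(B+\Gamma)\le H(B\bmod\Gamma)+D(\nu\|\rho)\le\eta n+G .
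$$
Gibbs' inequality on each coset, together with \eqref{fills}, gives
$$
\Psi_{\Lambda_+}-\Psi_\Lambda=\log\sum_{c\in\Gamma}f(c)\ge H(B_k\mid B_k\bmod\Gamma)-\E V(B_k)\ge\log|\Gamma|-\eta n-k^2G .
$$

In both cases, choose $t$ with $\eta\le\varepsilon/2$ and take $\gamma=4^{-t}\varepsilon/2$.
\end{proof}

\section{Iterating a skewing}

We determine the limit for $\Lambda_m\otimes K$ with an arbitrary fixed lattice $K$. The main case is $K=\Z$, and other choices will give coset codes.

\begin{definition}
The \emph{ideal value} of a full-rank lattice $K\subset\R^r$ is
\begin{equation}\label{ideal}
\Omega_K(a)=\max_{K'\subset K}\Big\{\frac{\rank K'}2\log\frac\kappa a-\log\vol(K')\Big\}.
\end{equation}
The maximum is over sublattices of all ranks, and $K'=\{0\}$ contributes $0$. Thus $\Omega_\Z(a)=\max\{0,\frac12\log(\kappa/a)\}$.
\end{definition}

A maximizer $K'$ is the intersection of $K$ with a subspace. So Lemma \ref{basic} d) and \eqref{pos} give, for every $n$-dimensional lattice $\Lambda$ of volume one,
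\begin{equation}\label{lower}
F_{\Lambda\otimes K}(a)\ge F_{\Lambda\otimes K'}(a)\ge n\,\Omega_K(a).
\end{equation}

\begin{lemma}\label{fixed}
Given $K$, $a>0$ and $\varepsilon>0$, there is $T>1$ such that
$$F_K(A)\le\Omega_K(a)+\varepsilon+\tfrac14\log\det(aTA^{-1})\quad\text{whenever}\quad(a/T)I\preceq A\preceq aTI .$$
\end{lemma}

\begin{proof}
Suppose that there are counterexamples $A$ along a sequence $T\to\infty$. Choose a Korkine--Zolotareff reduced basis of $K$ for the form $A$. Its squared Gram--Schmidt lengths satisfy $d_{j+1}\ge\frac34d_j$, and $F_K(A)\le\sum_jF_\Z(d_j)$ by Lemma \ref{basic} d). Pass to a subsequence on which every $d_j$ converges in $[0,\infty]$. There is then an index $0\le t\le r$ such that $d_j\to0$ exactly for $j\le t$.

Let $b_1\le\dots\le b_r$ be the eigenvalues of $A$. Put $x_j=\frac12\log(a/b_j)$ and $y_j=\frac12x_j+\frac14\log T$. Then $y_j\ge\max\{0,x_j\}$ and $\sum_jy_j=\frac14\log\det(aTA^{-1})$. The sublattice $K_i$ generated by the first $i$ basis vectors satisfies $d_1\cdots d_i\ge b_1\cdots b_i\vol(K_i)^2$. Hence
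$$R_i:=\sum_{j\le i}\tfrac12\log(\kappa/d_j)\le\Omega_K(a)+\sum_{j\le i}x_j .$$
If $t=r$ or $d_{t+1}\to\infty$, Lemma \ref{basic} e) gives $F_K(A)\le R_t+o(1)\le\Omega_K(a)+\sum_jy_j+o(1)$. Otherwise $d_{t+1}$ has a finite positive limit, and
$$F_K(A)\le\tfrac12(R_t+R_{t+1})+O(1)\le\Omega_K(a)+\sum_jy_j-\tfrac14\log T+O(1).$$
Both cases contradict the choice of $A$.
\end{proof}

We can now state the main theorem. We discuss its meaning before proving it.

\begin{thm}\label{main}
Let $S_1,S_2,\dots$ satisfy one of the following conditions.
\begin{itemize}
\item[(A)] All $S_i$ equal one upper triangular $d\times d$ matrix $S$ with unit diagonal and a non-integer entry.
\item[(B)] $S_i=Q_{\alpha_i}$, where $|\alpha_i|\le\frac12$ and $\sum_i\alpha_i^2=\infty$.
\end{itemize}
Let $\Lambda_m$ be the lattice generated by $S_m\otimes\dots\otimes S_1$, and let $n_m$ be its dimension. Then, for $F=\Psi$ and for $F=\cH$, for every full-rank lattice $K\subset\R^r$ and every $a>0$,
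$$\frac{F_{\Lambda_m\otimes K}(a)}{n_m}\ \searrow\ \Omega_K(a)\qquad(m\to\infty).$$
If instead $S_i=Q_{\alpha_i}$ with $\sum_i\alpha_i^2<\infty$, the conclusion fails for $K=\Z$ and every $a\ge\kappa$.
\end{thm}

\begin{interpretation}
By \eqref{lower}, no sequence of unit-volume lattices has a smaller limit.
\begin{itemize}
\item[i)] For $K=\Z$ and $F=\Psi$, the theorem gives $n_m^{-1}\log\psi_{\Lambda_m}(x)\to\max\{0,\frac12\log(\pi/x)\}$. However small the gain of \cite{KH} is for the initial skewing, the repeated gains add up to the entire gap between the cubic lattice and the optimum.
\item[ii)] For $K=\Z$ and $F=\cH$, it gives
$$
\frac{\cH_{\Lambda_m}(\sigma^{-2})}{n_m}\to\max\{0,\tfrac12\log(2\pi e\sigma^2)\},\qquad
\frac{\cH^*_{\Lambda_m}(\sigma^{-2})}{n_m}\to\max\{0,-\tfrac12\log(2\pi e\sigma^2)\}.
$$
The same lattices therefore serve both Bob and Eve, and the two thresholds meet at Poltyrev's limit \cite{Pol}.
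\item[iii)] If $r$ points of $\Lambda_m$ are sent through a fixed invertible $r\times r$ channel matrix, Bob sees $\Lambda_m\otimes K$, where $K$ is generated by that matrix. So the same lattices have asymptotically optimal equivocation per dimension for every such matrix.
\end{itemize}
\end{interpretation}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Let $L_m=\Lambda_m\otimes K$, $N_m=rn_m$ and $g_m(a)=F_{L_m}(a)/N_m$. In case (B), put $d=2$.

\emph{Step 1: The gains are summable.} In case (A), integer column operations bring the off-diagonal entries of $S$ into $[-\frac12,\frac12]$ without changing any lattice. Not all of them vanish. Choose a nonzero entry $\alpha=S_{ij}$, $i<j$, with $j-i$ minimal, and set $\alpha_m=\alpha$ for all $m$. The diagonal block of $S$ on the indices $i,\dots,j$ differs from the identity only in this entry. Its tensor product with $L_m$ is the orthogonal sum of $L_m^\alpha$ and $j-i-1$ copies of $L_m$. Lemma \ref{basic} d) now gives
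$$F_{L_{m+1}}(a)\le d\,F_{L_m}(a)-G_{L_m}(\alpha_{m+1}).$$
In case (B) this holds by definition. Hence $g_m$ decreases to a nonnegative convex function $g$, and $\sum_mG_{L_m}(\alpha_{m+1})/N_m<\infty$ for every $a$.

Both $g$ and $\Omega_K$ are continuous. By \eqref{lower}, it suffices to prove $rg(a)\le\Omega_K(a)$ at each point $a$ where $g$ is differentiable. Fix such a point.

\emph{Step 2: The gain at some $1/\ell$ is negligible.} Since $\sum\alpha_m^2=\infty$, there is a subsequence on which $\alpha_{m+1}\ne0$ and $G_{L_m}(\alpha_{m+1})=o(\alpha_{m+1}^2N_m)$. We may assume that $|\alpha_{m+1}|$ converges on it to some $\alpha_\infty\in[0,\frac12]$. We work along this subsequence and write $L,N$ for $L_m,N_m$. Apply Lemma \ref{dilate} as follows.
\begin{itemize}
\item If $\alpha_\infty=0$, take $k$ nearest to $1/(2|\alpha_{m+1}|)$. This gives $G_L(1/2)=o(N)$.
\item If $\alpha_\infty$ is irrational, its multiples come arbitrarily close to $1/2$ modulo one. Again $G_L(1/2)=o(N)$.
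\item If $\alpha_\infty$ is rational and nonzero, let $\ell$ be a prime factor of its reduced denominator. Some multiple of $\alpha_\infty$ equals $1/\ell$ modulo one, so $G_L(1/\ell)=o(N)$.
\end{itemize}
In every case, $G_L(1/\ell)=o(N)$ for a fixed prime $\ell$.

\emph{Step 3: $M_L(a)$ is close to a projection.} Lemma \ref{sandwich} gives $L_-\subset L\subset L_+$ with $L_-=\ell L_+$ and errors $o(N)$. Let $\tilde g$ be any of the three functions
$$F_{L_-}/N,\qquad F_L/N,\qquad(F_{L_+}-\log|L_+/L|)/N .$$
It is convex, it is at most $g_m$ everywhere by Lemma \ref{basic} c), and $\tilde g(a)\to g(a)$. For each fixed $0<w<a$ we therefore have
$$\frac{g(a)-g(a-w)}w-o(1)\le\tilde g'(a)\le\frac{g(a+w)-g(a)}w+o(1).$$
So $\tilde g'(a)\to g'(a)$. By Lemma \ref{basic} a), the traces of $M_{L_-}(a)$, $M_L(a)$ and $M_{L_+}(a)$ agree up to $o(N)$.

By scaling, $M_{L_+}(a)=M_{L_-}(a/\ell^2)$. Lemma \ref{scales}, applied to $L_-$ with $q=\ell^2$, gives $s(M_{L_-}(a))=o(N)$. Since $M_{L_-}(a)\preceq M_L(a)$, \eqref{soft} gives $s(M)=o(N)$ for $M=M_L(a)$. Let $\Pi$ be the spectral projection of $M$ for the eigenvalues above $\frac12$. Let $k$ be its rank, and let $\Pi'=I-\Pi$. Then
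\begin{equation}\label{proj}
\tr\big(\Pi(I-M)\big)+\tr(\Pi'M)\le2s(M)=o(N).
\end{equation}

\emph{Step 4: Stretching the noise.} Put
$$A(u,w)=a(u\Pi+w\Pi'),\qquad\Phi(u,w)=F_L(A(u,w))+\tfrac k2\log u .$$
We claim that, for each fixed $T>1$,
\begin{equation}\label{stretch}
F_L(a)\le\Phi(1/T,T)+o(N).
\end{equation}
For $u,w\in(0,1]$, Lemma \ref{basic} a) and b) give
$$0\le\partial_u\Phi(u,w)=\frac{\tr\big(\Pi J_L(A(u,w))\big)}{2au^2}\le\frac{\tr\big(\Pi(I-M)\big)}{2u^2}.$$
By \eqref{proj}, $\Phi(1/T,w)=\Phi(1,w)+o(N)$ for $w\le1$. Fix $0<\theta<1$. As $\Phi$ is convex in $w$, extrapolating from $w=1-\theta$ and $w=1$ gives
\begin{equation}\label{extra}
\Phi(1/T,T)\ge F_L(a)-\frac{T-1}\theta\big(\Phi(1,1-\theta)-\Phi(1,1)\big)-o(N).
\end{equation}
For $w\le1$, Lemma \ref{basic} b) gives $C_L(A(1,w))\preceq C_L(aw)$ and $C_L(a)\preceq C_L(aw)$. Therefore
\begin{align*}
\Phi(1,1-\theta)-\Phi(1,1)&\le\frac a2\int_{1-\theta}^1\Big(\tr\big(\Pi'C_L(a)\big)+\tr C_L(aw)-\tr C_L(a)\Big)dw\\
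&=N\big(g(a-\theta a)-g(a)+\theta ag'(a)\big)+o(N),
\end{align*}
where we used \eqref{proj} and $g_m'(a)\to g'(a)$. The coefficient of $N$ is $o(\theta)$ as $\theta\to0$, because $g$ is differentiable at $a$. Insert this in \eqref{extra}, let $m\to\infty$, and then let $\theta\to0$. This proves \eqref{stretch}.

\emph{Step 5: The triangular structure.} Fix $\varepsilon>0$, take $T$ from Lemma \ref{fixed}, and let $A=A(1/T,T)$. The generator matrix of $L$ is block upper triangular, and each of its $n_m$ diagonal blocks generates $K$. In the metric $A$, the successive quotients are copies of $K$ with the forms
$$v^TA_iv=\min_{x\in\R^{(i-1)r}}(x,v,0)^TA\,(x,v,0),\qquad v\in\R^r .$$
These Schur complements satisfy $(a/T)I\preceq A_i\preceq aTI$ and $\prod_i\det A_i=\det A$. Lemmas \ref{basic} d) and \ref{fixed} give
$$F_L(A)\le\sum_iF_K(A_i)\le n_m(\Omega_K(a)+\varepsilon)+\tfrac14\log\det(aTA^{-1}).$$
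The last term equals $\frac k2\log T$. So $\Phi(1/T,T)\le n_m(\Omega_K(a)+\varepsilon)$, and \eqref{stretch} yields $rg(a)\le\Omega_K(a)+\varepsilon$. Since $\varepsilon$ was arbitrary, the limit is $\Omega_K(a)$.

\emph{Step 6: The converse.} Every lattice satisfies
$$F_{\Lambda^\alpha}(a)\ge F_\Lambda(a)+F_\Lambda\big((1+\alpha^2)a\big).$$
For $\Psi$, this follows from \eqref{gainpsi} and $f_{\Lambda,a}(u)\ge e^{-a\|u\|^2/2}$, which comes from pairing $\lambda$ with $-\lambda$. For $\cH$, \eqref{gainh} gives $\cH_{\Lambda^\alpha}(a)=\cH_\Lambda(a)+H(Y\mid\bar Y,W)$. Revealing $X+\alpha Y$ in place of $W$ can only lower the last term, and it leaves $Y$ Gaussian with precision $(1+\alpha^2)a$. If $\sum\alpha_i^2<\infty$, induction gives
$$F_{\Lambda_m}(a)/n_m\ge F_\Z\Big(a\prod_{i\ge1}(1+\alpha_i^2)\Big)>0,$$
whereas $\Omega_\Z(a)=0$ for $a\ge\kappa$.
\end{IEEEproof}

\begin{cor}
Under (A) or (B), the normalized second moment of $\Lambda_m$ tends to $1/(2\pi e)$.
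\end{cor}

\begin{proof}
Write $n=n_m$, and let $\xi$ be the distance to $\Lambda_m$ from a uniform point of the unit cube. The normalized second moment is $\E\xi^2/n$. Fix $t>(2\pi e)^{-1/2}$. A Gaussian of variance $1/(2\pi e)$, reduced modulo $\Lambda_m$, lies within $t\sqrt n$ of $0$ with probability tending to one. Its relative entropy from the uniform distribution is $o(n)$. By data processing, $\Pr(\xi\le t\sqrt n)\ge e^{-o(n)}$.

The uniform distribution on the cube is the image of the standard Gaussian under a $(2\pi)^{-1/2}$-Lipschitz map, and $\xi$ is $1$-Lipschitz. Gaussian concentration gives $\Pr(|\xi-\E\xi|\ge u)\le2e^{-\pi u^2}$. Hence $\E\xi\le t\sqrt n+o(\sqrt n)$ and $\E\xi^2\le t^2n+o(n)$. The matching lower bound is the comparison with a ball \cite{ZF}.
\end{proof}

We turn to coset codes with transmission power $P$. Put $a_b=1/P+1/\sigma_b^2$ and $a_e=1/P+1/\sigma_e^2$. The secrecy capacity is $C_s=\frac12\log(a_b/a_e)$. Choose an odd prime $p$ and $1\le i\le p-1$ such that
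$$R=\frac{i\log p}{p-1}<C_s .$$
Such rates come arbitrarily close to $C_s$. Let $\zeta$ be a primitive $p$th root of unity, and embed $\Z[\zeta]$ in $\R^r$, $r=p-1$, by the Minkowski embedding. Let $K_b$ be a scalar multiple of it, and let $K_e=(1-\zeta)^iK_b$, so that $K_b/K_e\cong\F_p^i$. Since $R<C_s$, we can fix the scalar so that
\begin{equation}\label{vols}
\vol(K_b)^{2/r}>2\pi e/a_b,\qquad\vol(K_e)^{2/r}<2\pi e/a_e .
\end{equation}

\begin{cor}
Assume (A) or (B). Let $\Lambda_b=\Lambda_m\otimes K_b$, $\Lambda_e=\Lambda_m\otimes K_e$ and $N=rn_m$. There are shifts $\mathbf t$ and lattices $\Lambda_e\subset\Lambda_e'\subset\Lambda_b'\subset\Lambda_b$ with $|\Lambda_e'/\Lambda_e|=|\Lambda_b/\Lambda_b'|=e^{o(N)}$ for which the following holds. Let the message be a uniform coset of $\Lambda_e'$ in $\mathbf t+\Lambda_b'$, and draw $\mathbf x$ from that coset with weights $e^{-\|\mathbf x\|^2/(2P)}$. Then, as $m\to\infty$:
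\begin{itemize}
\item[i)] the rate tends to $R$, and $\|\mathbf x\|^2/N\to P$ in probability;
\item[ii)] Bob's block error probability tends to zero;
\item[iii)] the joint law of the message and $\mathbf y_e$ approaches the product of its marginals in total variation.
\end{itemize}
\end{cor}

\begin{proof}
Sublattices satisfy $\vol(K'\cap K'')\vol(K'+K'')\le\vol(K')\vol(K'')$ \cite{Gra}. So the maximizers in \eqref{ideal} are closed under sums, and there is a largest one. For $K_b$ and $K_e$ it is invariant under multiplication by $\zeta$, which is an isometry. As $\mathbb{Q}(\zeta)$ is a field, its rank is $0$ or $r$. Theorem \ref{main} and \eqref{vols} now give
$$\cH_{\Lambda_b}(a_b)=o(N),\qquad\cH^*_{\Lambda_e}(a_e)=o(N).$$
Choose integers $k\to\infty$ with $k=o(N)$ such that both quantities are $o(k)$. The rest is a standard binning argument, cf.\ \cite{YAG}.

First let $\mathbf x$ be a continuous Gaussian of variance $P$. Given $\mathbf y_b$ or $\mathbf y_e$, it is Gaussian with precision $a_b$ or $a_e$. Let $\mathbf z$ be the representative of $\mathbf x\bmod\Lambda_b$ in a fixed fundamental domain. Let $c$ be the class of $\mathbf x-\mathbf z$ in $\cG=\Lambda_b/\Lambda_e\cong\F_p^{in_m}$. Then
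$$H(c\mid\mathbf z,\mathbf y_b)\le\cH_{\Lambda_b}(a_b),\qquad\log|\cG|-H(c\mid\mathbf z,\mathbf y_e)\le\cH^*_{\Lambda_e}(a_e).$$
The negative part of a log-likelihood ratio has mean at most one. So Markov's inequality shows that, with probability tending to one,
$$\Pr(c\mid\mathbf z,\mathbf y_b)\ge p^{-k/2},\qquad\Pr(c\mid\mathbf z,\mathbf y_e)\le p^{k/2}/|\cG| .$$

Choose uniformly at random subspaces $\cG_e\subset\cG_b\subset\cG$, with $\cG_e$ of dimension $k$ and $\cG_b$ of codimension $k$. A fixed nonzero element lies in $\cG_b$ with probability at most $p^{-k}$, and in $\cG_e$ with probability at most $p^k/|\cG|$. Bob has at most $p^{k/2}$ candidates satisfying the first inequality. By the union bound, he recovers $c$ from $(\mathbf z,c\bmod\cG_b,\mathbf y_b)$ with mean error probability $o(1)$. By the second inequality and the leftover hash lemma, $c\bmod\cG_e$ is within mean total variation $o(1)+p^{-k/4}$ of being uniform and independent of $(\mathbf z,\mathbf y_e)$.

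Fix subspaces for which both errors are $o(1)$, and let $\Lambda_e',\Lambda_b'$ be their preimages. Given $\mathbf x\bmod\Lambda_e'$, the vector $\mathbf x$ has the stated discrete Gaussian law. Making this coset exactly uniform given $\mathbf x\bmod\Lambda_b'$ changes the joint law of all variables by $o(1)$ in total variation. So i)--iii) hold on average over $\mathbf t=\mathbf x\bmod\Lambda_b'$, and hence for some choice of $\mathbf t$.
\end{proof}

\begin{ex}
Karrila and Hollanti suggest keeping $\Lambda_b=\Z^n$, so that Bob can use Gray labeling, and replacing $\Lambda_e=2^k\Z^n$ by a skewed sublattice. For $n=2^m$ and $k=m$, let $\Lambda_e$ be generated by the integer matrix
$$\begin{pmatrix}2&1\\0&2\end{pmatrix}^{\otimes m}.$$
This is $2^m\Lambda_m$ for $S=Q_{1/2}$, and the code carries $m$ bits per dimension. Take $\sigma_e^2=4^m/(2\pi)$. For the orthogonal choice of $\Lambda_e$, the bound \eqref{ecdp} exceeds the probability of a blind guess by the factor $\psi_\Z(\pi)^n=(1.0864\ldots)^n$. For the skewed choice, Theorem \ref{main} makes this factor $e^{o(n)}$. Its leakage modulo $\Lambda_e$ is $o(n)$ already at $\sigma_e^2=4^m/(2\pi e)$. By \eqref{pos}, no sublattices of the same index achieve this at a variance smaller by a constant factor.
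\end{ex}

\section{Conclusions}

Among the lattices with a unit triangular generator matrix, $\Z^d$ is the only one whose tensor powers miss the per-dimension limits for decoding, secrecy and quantization. Every other one attains these limits simultaneously and at all noise levels. Three questions remain open here. The first is the rate of convergence, and the second is whether these lattices admit an efficient decoder. The third is whether the theorem extends to lattices such as $E_8$, which is a skewing of an orthogonal lattice with unequal sides. For such a lattice, Step 1 does not give monotonicity.

\end{document}
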